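# Testing Marginal Homogeneity: Minimax Rates for Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhu and Wang (2023) compare two samples of sparsely observed curves through the marginal energy distance (MED). With $n$ subjects per sample and a bounded number of measurements per subject, they estimate MED at rate $n^{-2/5}$ and show that a permutation test is consistent. We prove that under their assumptions the minimax rate of estimation is $n^{-1/2}$, even with one measurement per subject, and that the smallest detectable MED is of order $n^{-4/5}$. We then weaken the smoothness assumption to a Hölder condition of order $\beta$ that allows point masses and Brownian paths. With $N$ measurements per subject, the minimax separation rate is $n^{-1}+(nN)^{-4\beta/\max(3,\,4\beta+1)}$ for every $\beta>0$. The elbow at $\beta=1/2$ is caused by the two samples having different sampling designs. Unbalanced samples are also treated. The optimal test uses a bandwidth in time that depends on the frequency in the response, and its level does not rely on exchangeability.

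KEY WORDS: Sparse functional data; Energy distance; Two sample test; Minimax rate; Asynchronous design; Moment matching.

## 1. Introduction

The energy distance (Székely and Rizzo 2004) is a standard tool for deciding whether two samples have the same distribution. It extends to fully observed random functions, but longitudinal studies often record each curve at only a few random times. For such data, Zhu and Wang (2023) proposed comparing the pointwise distributions.

**Definition.** Random functions $X$ and $Y$ on $[0,1]$ satisfy *marginal homogeneity*, written $H_0$, if $X(t)=^dY(t)$ for almost every $t$.

Let $X',Y'$ be independent copies of the independent processes $X,Y$, and put
$$G_1(s,t)=E|X(s)-Y(t)|,\quad G_2(s,t)=E|X(s)-X'(t)|,\quad G_3(s,t)=E|Y(s)-Y'(t)|.$$
The marginal energy distance
$$\mathrm{MED}=\int_0^1\{2G_1(t,t)-G_2(t,t)-G_3(t,t)\}\,dt$$
is nonnegative and vanishes exactly under $H_0$.

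Zhu and Wang assume that $G_1,G_2,G_3$ have bounded second-order partial derivatives and estimate them by local linear smoothing. For $n$ subjects per sample, $N$ measurements per subject and bandwidth $h$, their Theorem 1 bounds the error in MED by $O_p\{h^2+n^{-1/2}+(nNh)^{-1/2}\}$. (We use the numbering of their arXiv version.) This is $n^{-2/5}$ for bounded $N$, and it reaches $n^{-1/2}$ only when $N\gtrsim n^{1/4}$. Their permutation test is consistent against fixed alternatives. Its level is justified by exchangeability of the subjects, which $H_0$ does not imply, because the joint laws and the sampling designs of the two samples may differ.

Related work falls into three groups. For mean functions of sparse functional data, optimal estimation and testing are studied by Patilea and Saidi (2026) and Mostafaiy and Dawood (2026). For independent pairs, $H_0$ says that two conditional distributions agree. Yan and Zhang (2022) obtain root-$n$ estimation of a density-weighted conditional energy distance, assuming twice differentiable densities, and Chatterjee et al. (2024) use nearest neighbours when the two responses share a covariate. Minimax results are available for the related problem of conditional independence (Canonne et al. 2018; Neykov et al. 2021). The closest is Neykov et al. (2023), who assume Lipschitz continuity in Wasserstein distance and find the rate for Wasserstein separation up to logarithms. We know of no earlier minimax result for MED.

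This paper gives such results for both estimation and testing. An estimator without tuning parameters attains the root-$n$ rate under Hölder smoothness $\beta\ge1/2$, and for sparse data no smaller $\beta$ suffices. For testing, let $M_x\le M_y$ be the total numbers of measurements in the two samples and let $n_*$ be the smaller number of subjects. The minimax separation in MED is of order
$$\rho=n_*^{-1}+r,\qquad r=M_x^{-4\beta/(4\beta+1)}+M_x^{-2\beta}+(M_xM_y)^{-2\beta/3}.\tag{1}$$
The only exception is a possible logarithmic factor when $\beta=1/4$ and the samples are very unbalanced. The design densities are unknown and need no smoothness, and the dependence within a subject is arbitrary. The last term of $r$ disappears if the two designs are known to be equal.

Several ingredients come from earlier work. The first term of $r$ is the classical rate of nonparametric testing (Ingster and Suslina 2003). Statistics built on four nearby observations appear in Canonne et al. (2018), Neykov et al. (2021) and Yan and Zhang (2022). Neykov et al. (2023) combine several resolutions in the response, using one partition of the covariate. Our lower bounds use moment matching for Poisson mixtures (Wu and Yang 2016) and extend the three-moment construction of Canonne et al. (2018) to unbalanced samples. That a rough design can slow the estimation of a functional is known in other models (Robins et al. 2008; Aronow and Lopatto 2026).

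Section 2 presents the procedures and the results, Section 3 concludes, and Section 4 contains the proofs.

## 2. Testing Marginal Homogeneity

Subjects $1,\dots,n$ are drawn from $X$ and subjects $n+1,\dots,n+m$ from $Y$. Subject $i$ provides pairs $(T_{ij},z_{ij})$ of a time and a response. There are $N_x\ge1$ pairs per subject in the first sample and $N_y\ge1$ in the second. Put $M_x=nN_x$, $M_y=mN_y$ and $n_*=\min(n,m)$, and label the samples so that $M_x\le M_y$.

Fix $\beta>0$, $L\ge2$ and $\alpha\in(0,1/2)$. Write $\ell=\lceil\beta\rceil$ and $\gamma=\max(1,\beta)$, and suppose $n_*\ge2\ell$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\beta,L,\alpha$.

Let $\phi^x_t,\phi^y_t$ be the characteristic functions of $X(t),Y(t)$. Put $\Delta_t=\phi^x_t-\phi^y_t$ and $\nu(d\omega)=d\omega/(\pi\omega^2)$. The identity $|x|=\int(1-\cos\omega x)\,d\nu$ gives
$$\mathrm{MED}=\int_0^1\!\!\int|\Delta_t(\omega)|^2\,d\nu\,dt.\tag{2}$$

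**The estimator.** Divide each sample into two halves, of $\lfloor n/2\rfloor$ or $\lfloor m/2\rfloor$ subjects. Let $\hat x(t)$ and $\hat x'(t)$ be the responses recorded closest to time $t$ in the two halves of the first sample. Define $\hat y(t)$ and $\hat y'(t)$ in the same way for the second sample, and set
$$\widehat{\mathrm{MED}}=\int_0^1\big(|\hat x-\hat y'|+|\hat x'-\hat y|-|\hat x-\hat x'|-|\hat y-\hat y'|\big)\,dt.\tag{3}$$

**The test statistic.** Divide each sample into $2\ell$ blocks, of $\lfloor n/(2\ell)\rfloor$ or $\lfloor m/(2\ell)\rfloor$ subjects. For $1/h$ an integer, partition $[0,1]$ into bins of length $h$. Cut the bin containing $t$ into $2\ell-1$ equal intervals, and call the odd-numbered ones $I_1,\dots,I_\ell$. For $\tau\in I_1\times\dots\times I_\ell$, let
$$w_j(t,\tau)=\prod_{j'\ne j}\frac{t-\tau_{j'}}{\tau_j-\tau_{j'}}$$
be the Lagrange interpolation weights. They are bounded by $C$ and reproduce polynomials of degree less than $\ell$.

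A *selection* consists, for each $j\le\ell$, of one pair $(\tau_j,x_j)$ from the $j$th block of the first sample and one pair $(\sigma_j,y_j)$ from the $j$th block of the second. Averaging over all selections, define
$$D_h(t,\omega)=\operatorname{ave}\left[\prod_{j=1}^{\ell}\frac{\mathbb I\{\tau_j\in I_j,\ \sigma_j\in I_j\}}{|I_j|^2}\ \sum_{j=1}^{\ell}\big\{w_j(t,\tau)e^{\imath\omega x_j}-w_j(t,\sigma)e^{\imath\omega y_j}\big\}\right].\tag{4}$$
Let $D_h'$ be the independent copy computed from the remaining blocks. For $\beta\le1$, the interval $I_1$ is the whole bin and $w_1=1$.

Let $K$ be the smallest nonnegative integer with $2^{-K}\le r$. Put $S_0=[-1,1]$ and $S_k=\{2^{k-1}<|\omega|\le2^k\}$. On $S_k$ we use the bandwidth $h_k=1/\lfloor1/\tilde h_k\rfloor\in[\tilde h_k,2\tilde h_k]$, where
$$\tilde h_k=\begin{cases}\max\{(4^kM_x)^{-2/(4\beta+1)},\ (4^kM_xM_y)^{-2/(4\beta+3)}\},&\beta\le1,\\[2pt] \max\{(4^{k\beta}M_x)^{-2/(4\beta+1)},\ M_x^{-1}\},&\beta>1.\end{cases}\tag{5}$$
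The test statistic is
$$U=\sum_{k=0}^K\int_{S_k}\int_0^1\operatorname{Re}\big\{D_{h_k}(t,\omega)\overline{D'_{h_k}(t,\omega)}\big\}\,dt\,d\nu.\tag{6}$$

### 2.1 Convergence Theory

**Assumption 1.**

- A.1 The subjects are independent, and identically distributed within each sample. The times of a subject are i.i.d. with density $g_x$ in the first sample and $g_y$ in the second. Both densities take values in $[1/L,L]$.
- A.2 Given the times of subject $i$, the response $z_{ij}$ has the law of $X(t)$ if $i\le n$, and of $Y(t)$ if $i>n$, at $t=T_{ij}$.
- A.3 $EX(t)^2\le L^2$ and $EY(t)^2\le L^2$ for all $t$.

The next assumption is used for estimation, and the one after it for testing.

**Assumption 2.** We have $\beta\le1$, and $|G_I(s,s')-G_I(t,t)|\le L(|s-t|^\beta+|s'-t|^\beta)$ for $I=1,2,3$ and all $s,s',t$.

**Assumption 3.** For $\phi=\phi^x$ and $\phi=\phi^y$, and for every $t$, there are functions $c_1,\dots,c_{\ell-1}$ of $\omega$ such that, for all $s$ and all $\Omega\ge1$,
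$$\int_{|\omega|\le\Omega}\Big|\phi_s-\phi_t-\sum_{j=1}^{\ell-1}c_j\,(s-t)^j\Big|^2d\nu\le L^2\,\Omega^{2\gamma-1}|s-t|^{2\beta}.$$

**Lemma 1.** *Under A.3 the following statements hold, with $L$ enlarged if necessary.*

1. *Let $\beta\le1$. If the laws of $X(t)$ and $Y(t)$ are $\beta$-Hölder in $t$ for the 1-Wasserstein distance, then Assumptions 2 and 3 hold. This is the case if $E|X(s)-X(t)|+E|Y(s)-Y(t)|\le L|s-t|^\beta$.*
2. *Let $\beta>1$. If the $C^\beta$ norms of the paths of $X$ and $Y$ have finite moments of order $\beta$, then Assumption 3 holds.*
3. *If $G_1,G_2,G_3$ have bounded second-order partial derivatives, then Assumptions 2 and 3 hold with $\beta=1$.*

**Remark 1.** Part 3 is the smoothness condition of Zhu and Wang. It fails for standard Brownian motion and for laws with a moving point mass, such as $X(t)=t$. Both examples are covered by part 1.

**Theorem 1.** *Under Assumptions 1 and 2,*
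$$\{E(\widehat{\mathrm{MED}}-\mathrm{MED})^2\}^{1/2}\le C\,(n_*^{-1/2}+M_x^{-\beta}).$$
*Conversely, the largest mean absolute error of any estimator over this class is at least*
$$c\,\big(n_*^{-1/2}+M_x^{-\beta}e^{-C\sqrt{\log M_x}}\big).$$

Since $M_x\ge n_*$, the minimax rate is $n_*^{-1/2}$ for all $\beta\ge1/2$ and all $N_x,N_y$. For $\beta<1/2$, bounded $N_x,N_y$ and $m\asymp n$, root-$n$ estimation is impossible.

### 2.2 Validity of the Test and Power Analysis

Consider the class defined by Assumptions 1 and 3. Its minimax separation $\rho^*$ is the infimum of the $\varepsilon>0$ for which some test has level $\alpha$ over $H_0$ and power at least $1-\alpha$ whenever $\mathrm{MED}\ge\varepsilon$. With $\rho$ as in (1), put
$$\bar\rho=\rho+\mathbb I\{\beta=1/4\}\,M_x^{-1/2}\log M_x.$$

**Theorem 2.** *There are constants $C_1,C_2$ such that, under Assumptions 1 and 3, the test that rejects when $U>C_1\bar\rho$ has level $\alpha$ under $H_0$. It has power at least $1-\alpha$ whenever $\mathrm{MED}\ge C_2\bar\rho$. Moreover,*
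$$c\rho\le\rho^*\le C_2\bar\rho.$$

Thus $\rho^*\asymp\rho$ for every $\beta\ne1/4$. The same is true for $\beta=1/4$ if $M_y\le M_x^2/\log^6M_x$.

**Theorem 3.** *If the class is restricted by $g_x=g_y$, then the bounds on $\rho^*$ in Theorem 2 hold with the term $(M_xM_y)^{-2\beta/3}$ deleted from $r$.*

**Corollary 1.** *Let $m\asymp n$ and $N_x\asymp N_y\asymp N$. For every $\beta>0$,*
$$\rho^*\asymp\begin{cases}n^{-1}+(nN)^{-4\beta/(4\beta+1)},&\beta\ge1/2,\\ n^{-1}+(nN)^{-4\beta/3},&\beta\le1/2.\end{cases}$$

**Corollary 2.** *Consider the class in which Assumption 1 holds and the second-order partial derivatives of $G_1,G_2,G_3$ are bounded by $L$. The minimax rate for estimating MED is $n_*^{-1/2}$, and the minimax separation is of order $n_*^{-1}+M_x^{-4/5}$.*

**Remark 2.** The bandwidth varies with $k$ for the following reason. If a point mass moves by $h^\beta$ within a bin, its energy distance from its starting position is $2h^\beta$. Smoothing with one bandwidth can therefore have a squared bias of order $h^\beta$, instead of the usual $h^{2\beta}$. This bias is located at high frequencies, where $\nu$ has little mass and the variance is small. Much shorter bins can be used there.

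**Remark 3.** If the numbers of measurements vary within a sample, keep the half of the subjects with the most measurements and truncate their records to a common length. The upper bounds then hold with $N_x,N_y$ equal to the sample medians, provided $n_*\ge4\ell$.

### 2.3 Handling of Measurement Errors

Suppose that independent errors with second moments at most $L^2$, distributed as $e_1$ in the first sample and $e_2$ in the second, are added to the responses. Let $\widetilde{\mathrm{MED}}$ be the marginal energy distance between the laws of $X(t)+e_1$ and $Y(t)+e_2$.

**Corollary 3.** *Let Assumption 1 hold for the uncontaminated data. Under Assumption 3, the test of Theorem 2 keeps its guarantees, with larger constants, for the null hypothesis $\widetilde{\mathrm{MED}}=0$ and separation in $\widetilde{\mathrm{MED}}$. Under the Wasserstein condition of Lemma 1, the upper bound of Theorem 1 holds for estimating $\widetilde{\mathrm{MED}}$.*

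Indeed, A.2 restricts only the law of each single response. Adding an error multiplies $\phi_t$ by a fixed function of modulus at most one, and it does not increase Wasserstein distances. If $e_1=^de_2$ and their characteristic function is nonzero almost everywhere, then (2) shows that $\widetilde{\mathrm{MED}}=0$ is equivalent to $H_0$, as in Theorem 4 of Zhu and Wang (2023).

## 3. Conclusion

Under the assumptions of Zhu and Wang (2023), sparse sampling does not affect the optimal rate for estimating MED. It does affect testing, where the optimal separation improves from $n^{-4/5}$ to $n^{-1}$ as $N$ grows to $n^{1/4}$. In balanced samples, unequal designs cost nothing in rate when $\beta\ge1/2$, and they cost a power of the number of measurements when $\beta<1/2$ and the data are sparse.

Two gaps remain: the logarithm at $\beta=1/4$ for very unbalanced samples or equal designs, and the subpolynomial factor in Theorem 1 for $\beta<1/2$. The bandwidths depend on $\beta$, and the critical value depends on $\beta$ and $L$. Some restriction of this kind on the null is to be expected from the hardness result of Shah and Peters (2020), but we have not studied data-driven calibration. Finally, our classes constrain only the marginal laws. Noise-free smooth paths may allow faster testing when $N\to\infty$.

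## 4. Technical Details

### 4.1 Proof of Lemma 1

*Part 1.* The maps $x\mapsto|x-y|$ and $x\mapsto e^{\imath\omega x}$ are Lipschitz with constants $1$ and $|\omega|$. The first fact gives Assumption 2. The second gives $|\phi_s-\phi_t|\le L|\omega||s-t|^\beta$, and integration gives Assumption 3.

*Part 2.* Let $R$ be the $C^\beta$ norm of $X$, and put $u=|\omega|R$ and $\theta=\beta-\ell+1$. The $(\ell-1)$th derivative of $e^{\imath\omega X(t)}$ is $e^{\imath\omega X(t)}$ times a linear combination of products of between $1$ and $\ell-1$ factors $\omega X^{(j)}(t)$. Each factor is bounded by $u$ and has $\theta$-Hölder constant at most $u$. The exponential has $\theta$-Hölder constant at most $2u^\theta$.

The derivative therefore has $\theta$-Hölder constant at most $C(u+u^\beta)$. Taking expectations in Taylor's formula bounds the remainder of $\phi_s$ by a constant times $(|\omega|+|\omega|^\beta)|s-t|^\beta$. Integration gives Assumption 3.

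*Part 3.* The $G_I$ and their second derivatives are bounded, so their first derivatives are bounded too. This gives Assumption 2. For Assumption 3,
$$\int|\phi_s^x-\phi_t^x|^2d\nu=2G_2(s,t)-G_2(s,s)-G_2(t,t)\le\|\partial_1\partial_2G_2\|_\infty|s-t|^2,$$
and the same holds for $\phi^y$ with $G_3$. ∎

### 4.2 The upper bound in Theorem 1

Consider one of the four halves, and let $M'\ge M_x/3$ be its number of time points. The distance $d(t)$ from $t$ to the nearest of these points satisfies $P\{d(t)>u\}\le e^{-M'u/L}$. Hence $Ed(t)^{2\beta}\le CM_x^{-2\beta}$.

Each absolute difference in (3) involves two independent halves. Given all the times, its mean is $G_I(s,s')$ for the appropriate $I$, where $s,s'$ are the two nearest times. By Assumption 2,
$$E\{E(\widehat{\mathrm{MED}}\mid\text{times})-\mathrm{MED}\}^2\le CM_x^{-2\beta}.$$

Let $V_{ij}$ be the length of the set of $t$ for which $T_{ij}$ is the nearest time in its half, and let $V_i=\sum_jV_{ij}$. Replace the responses of subject $i$ by a conditionally independent copy $(z^*_{ij})_j$. This changes (3) by at most $2\sum_jV_{ij}|z_{ij}-z_{ij}^*|$, a quantity whose conditional $L^2$ norm is at most $4LV_i$. The Efron–Stein inequality gives
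$$\operatorname{var}(\widehat{\mathrm{MED}}\mid\text{times})\le8L^2\sum_iV_i^2.$$

If $t$ and $t'$ have the same nearest time in a given half, then one of the two open intervals joining them to their midpoint contains no time point of that half. Summing over that half,
$$E\sum_{i,j}V_{ij}^2\le\iint2e^{-M'|t-t'|/(2L)}\,dt\,dt'\le 8L/M'.$$
In the first sample $V_i^2\le N_x\sum_jV_{ij}^2$ and $M'\ge nN_x/3$, so each half contributes at most $C/n$ to $E\sum_iV_i^2$. Each half of the second sample likewise contributes at most $C/m$. ∎

### 4.3 The upper bounds in Theorems 2 and 3

Put $v(h)=(M_xh)^{-1}+(M_xM_yh^2)^{-1}$.

**Lemma 2.** *Suppose that $\ell=1$ or $M_xh\ge1$. Then $ED_h(t,\cdot)=\bar g(t)(\Delta_t+b_t)$, where $c\le\bar g(t)\le C$ and*
$$\int_{S_k}|b_t|^2d\nu\le C\,2^{k(2\gamma-1)}h^{2\beta}.$$
*If $t$ and $t'$ lie in the bins $B$ and $B'$, then*
$$|\operatorname{cov}\{D_h(t,\omega),D_h(t',\omega)\}|\le C\min(1,\omega^2)\big[n_*^{-1}+\mathbb I\{B=B'\}v(h)\big].$$

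*Proof.* The $2\ell$ pairs of a selection are independent. Let $\Xi$ be the product in (4), and put $\bar g(t)=E\Xi\in[L^{-2\ell},L^{2\ell}]$. By A.2, the formula for the mean holds with $b_t$ equal to an average, over $\tau,\sigma\in I_1\times\dots\times I_\ell$, of
$$\Big\{\sum_jw_j(t,\tau)\phi^x_{\tau_j}-\phi^x_t\Big\}-\Big\{\sum_jw_j(t,\sigma)\phi^y_{\sigma_j}-\phi^y_t\Big\}.$$
The weights are bounded and reproduce polynomials. Assumption 3 with $\Omega=2^k$ therefore gives the bound on $b_t$.

Now let $H,H'$ be the summands of (4) for two selections, at $t$ and $t'$ respectively, and let $\Xi,\Xi'$ be their product factors. Since the weights sum to one, each $e^{\imath\omega z}$ may be replaced by $e^{\imath\omega z}-1$. By A.3, $E(|H|^2\mid\text{times})\le C\min(1,\omega^2)\Xi^2$. The conditional Cauchy–Schwarz inequality yields
$$|\operatorname{cov}(H,H')|\le C\min(1,\omega^2)(E\Xi\Xi'+E\Xi\,E\Xi').$$

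The expectation $E\Xi\Xi'$ factorizes over the blocks. A block contributes at most $L^2$ if the two selections use different pairs from it, and at most $C\,\mathbb I\{B=B'\}/h$ if they use the same pair. Also, the covariance is zero unless the selections share a subject. In all cases, $|\operatorname{cov}(H,H')|$ is at most $C\min(1,\omega^2)$ times
$$\prod_{\text{blocks}}\Big(1+\mathbb I\{\text{same subject}\}+\mathbb I\{\text{same pair}\}\frac{\mathbb I\{B=B'\}}h\Big)-1.$$
The average of this expression over the two selections is at most $C\{(1+u_x)^\ell(1+u_y)^\ell-1\}$, where
$$u_x=\frac1n+\frac{\mathbb I\{B=B'\}}{M_xh},\qquad u_y=\frac1m+\frac{\mathbb I\{B=B'\}}{M_yh}.$$
For $\ell=1$ the term in braces is $u_x+u_y+u_xu_y$. For $M_xh\ge1$ it is at most $C(u_x+u_y)$. Both cases give the claim. ∎

**Lemma 3.** *The sums $\mathcal B=\sum_{k\le K}2^{k(2\gamma-1)}h_k^{2\beta}$ and $\mathcal V=\sum_{k\le K}2^{-k}h_k^{1/2}v(h_k)$ are at most $C\bar\rho$.*

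*Proof.* Since $r\le3$, we have $2^K\le3/r$.

Let $\beta\le1$. By (5), both $2^{-k}M_x^{-1}h_k^{-1/2}$ and $2^{-k}(M_xM_y)^{-1}h_k^{-3/2}$ are at most $2^kh_k^{2\beta}$. So $\mathcal V\le2\mathcal B$, and
$$\mathcal B\le CM_x^{-\frac{4\beta}{4\beta+1}}\sum_{k\le K}2^{k\frac{1-4\beta}{1+4\beta}}+C(M_xM_y)^{-\frac{4\beta}{4\beta+3}}\sum_{k\le K}2^{k\frac{3-4\beta}{3+4\beta}}.$$

The first term is at most $CM_x^{-4\beta/(4\beta+1)}$ for $\beta>1/4$, and at most $CM_x^{-1/2}\log M_x$ for $\beta=1/4$. For $\beta<1/4$, the bound $2^K\le3M_x^{2\beta}$ shows that it is at most $CM_x^{-2\beta}$.

For $\beta<3/4$, the bound $2^K\le3(M_xM_y)^{2\beta/3}$ shows that the second term is at most $C(M_xM_y)^{-2\beta/3}$. For $3/4\le\beta\le1$, it is at most $CM_x^{-1}\log M_x\le Cr$.

Let $\beta>1$. Then $M_xh_k\ge1$, so $v(h_k)\le2/(M_xh_k)$, and (5) again gives $\mathcal V\le2\mathcal B$. Using $2^K\le3M_x$,
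$$\mathcal B\le CM_x^{-\frac{4\beta}{4\beta+1}}\sum_{k\le K}2^{-k\frac{2\beta+1}{4\beta+1}}+C\,2^{-K}(2^K/M_x)^{2\beta}\le Cr.\qquad∎$$

*Proof of the upper bound in Theorem 2.* Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. For $\omega\in S_k$, write $\mu_\omega=ED_{h_k}(\cdot,\omega)$. By independence,
$$EU=\int_{|\omega|\le2^K}\|\mu_\omega\|^2d\nu.$$
The frequencies $|\omega|>2^K$ contribute at most $C2^{-K}\le Cr$ to (2). Lemmas 2 and 3 therefore give
$$c\,\mathrm{MED}-C\bar\rho\le EU\le C\,\mathrm{MED}+C\bar\rho.\tag{7}$$

Fix $\omega\in S_k$. Write $D_{h_k}=\mu_\omega+\epsilon$ and $D'_{h_k}=\mu_\omega+\epsilon'$, and let $s_\omega$ be the $L^2([0,1]^2)$ norm of the covariance kernel of $\epsilon$. Then
$$E|\langle\epsilon,\epsilon'\rangle|^2=s_\omega^2,\qquad E|\langle\epsilon,\mu_\omega\rangle|^2\le s_\omega\|\mu_\omega\|^2.$$
So the inner integral in (6) has standard deviation at most $s_\omega+2s_\omega^{1/2}\|\mu_\omega\|$.

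The set of $(t,t')$ lying in a common bin has area $h_k$. By Lemma 2,
$$s_\omega\le C\min(1,\omega^2)\{n_*^{-1}+h_k^{1/2}v(h_k)\}.$$
Since $\int_{S_k}\min(1,\omega^2)\,d\nu\le C2^{-k}$, we obtain $\int_{|\omega|\le2^K}s_\omega\,d\nu\le C(n_*^{-1}+\mathcal V)\le C\bar\rho$. The Minkowski and Cauchy–Schwarz inequalities now give
$$\operatorname{var}(U)\le C(\bar\rho^2+\bar\rho\,EU).\tag{8}$$

Under $H_0$, (7), (8) and Chebyshev's inequality give level $\alpha$ for large $C_1$. If $\mathrm{MED}\ge C_2\bar\rho$ with $C_2$ large, then $EU\ge2C_1\bar\rho$ and
$$P(U\le C_1\bar\rho)\le4\operatorname{var}(U)/(EU)^2\le\alpha.\qquad∎$$

*Proof of the upper bound in Theorem 3.* For $\beta\ge1/2$ the deleted term is dominated by the first term of $r$, so Theorem 2 applies. For $\beta<1/2$, let $B$ be the bin containing $t$ and replace (4) by
$$h^{-1}\operatorname{ave}\big[\mathbb I\{\tau_1\in B\}(e^{\imath\omega x_1}-1)\big]-h^{-1}\operatorname{ave}\big[\mathbb I\{\sigma_1\in B\}(e^{\imath\omega y_1}-1)\big].$$
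When $g_x=g_y$, its mean is $h^{-1}\int_Bg_x(s)\Delta_s\,ds$, which has the form stated in Lemma 2. Each of the two independent averages involves only one block, so the covariance bound holds with $v(h)=(M_xh)^{-1}$. Delete the second entry of the maximum in (5) and the last term of $r$. The remainder of the proof is unchanged. ∎

### 4.4 Tools for the lower bounds

We use the method of two priors (Tsybakov 2009, Chapter 2). Let $\eta>0$ be sufficiently small, depending only on $\alpha$. Suppose that two priors give data laws within total variation distance $\eta$. Suppose also that, with prior probabilities at least $1-\eta$, the corresponding values of MED lie in two sets at distance $\varepsilon$. Then every estimator has maximal mean absolute error at least $c\varepsilon$. If the first prior is supported on $H_0$, then also $\rho^*\ge\varepsilon$. Total variation is bounded by the square root of the $\chi^2$ divergence.

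For $B_p\sim\mathrm{Bernoulli}(p)$ and $u\ge0$, the energy distance between $uB_p$ and $uB_q$ is $2u(p-q)^2$.

**The cell model.** Divide $[0,1]$ into $J$ equal cells and put $\Lambda(t)=J^{-\beta}\operatorname{dist}(Jt,\mathbb Z)$, where $\beta\le1$. Give cell $k$ a parameter $(a_k,b_k,p_k,q_k)\in[1,2]^2\times[0,1]^2$. On that cell, let
$$g_x=\frac{Ja_k}{\sum_ia_i},\qquad g_y=\frac{Jb_k}{\sum_ib_i},\qquad X(t)=^d\Lambda(t)B_{p_k},\qquad Y(t)=^d\Lambda(t)B_{q_k}.$$
All $M_x+M_y$ observed pairs are independent. The densities lie in $[1/2,2]$.

Within a cell, $|\Lambda(s)-\Lambda(t)|\le|s-t|^\beta$. For $s,t$ in different cells,
$$\Lambda(s)+\Lambda(t)\le J^{-\beta}\min(1,J|s-t|)\le|s-t|^\beta.$$
So the Wasserstein condition of Lemma 1 holds with constant one, and Assumptions 1–3 hold. Moreover,
$$\mathrm{MED}=\frac{J^{-\beta}}2\cdot\frac1J\sum_{k=1}^J(p_k-q_k)^2.\tag{9}$$

We replace the two sample sizes by independent Poisson variables with means $\lambda_x\sum_ka_k$ and $\lambda_y\sum_kb_k$, where
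$$\lambda_x=A_0M_x/J,\qquad\lambda_y=A_0M_y/J.$$
For a large constant $A_0$, these variables exceed $M_x$ and $M_y$ with probability at least $1-\eta$. Any procedure can then be applied to the first $M_x$ and $M_y$ pairs, at an additional error probability of at most $\eta$. It therefore suffices to treat the Poisson experiment.

In that experiment, the numbers of nonzero and zero responses in each cell and each sample are sufficient. They are independent Poisson variables. In a cell with parameter $(a,b,p,q)$, their means are $\lambda_i\vartheta_i$, where
$$\lambda=(\lambda_x,\lambda_x,\lambda_y,\lambda_y),\qquad\vartheta=\big(ap,\ a(1-p),\ bq,\ b(1-q)\big).$$
Our priors draw the cell parameters independently. If one cell has $\chi^2$ divergence $\delta$, then the whole experiment has divergence at most $e^{J\delta}-1$.

**Lemma 4.** *Let $d\le4$ and $\lambda\in(0,1]^d$, and let $\pi_0,\pi_1$ be laws on $[1/4,3/2]^d$. Let $P_0,P_1$ be the corresponding mixtures of independent Poisson variables with means $\lambda_i\vartheta_i$. Suppose that $\int\vartheta^{\mathbf j}d\pi_0=\int\vartheta^{\mathbf j}d\pi_1$ for all $\mathbf j$ in a set $\mathcal J$ of multi-indices that is closed under decreasing coordinates. Then*
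$$\chi^2(P_1,P_0)\le e^{30}\sup_{\mathbf j\notin\mathcal J}\lambda^{\mathbf j}.$$

*Proof.* Let $Q$ be the product Poisson law with means $\lambda_i/4$, and put $\zeta_i=4\vartheta_i-1\in[0,5]$. The likelihood ratio of the counts $Z$ with respect to $Q$ is
$$R_\zeta=\prod_i(1+\zeta_i)^{Z_i}e^{-\lambda_i\zeta_i/4}\ge e^{-5}.$$
It satisfies $E_QR_\zeta R_{\zeta'}=\exp(\sum_i\lambda_i\zeta_i\zeta_i'/4)$. Expanding the exponential,
$$\chi^2(P_1,P_0)\le e^5\sum_{\mathbf j}\frac{\lambda^{\mathbf j}}{4^{|\mathbf j|}\,\mathbf j!}\Big\{\int\zeta^{\mathbf j}\,d(\pi_1-\pi_0)\Big\}^2.$$
The terms with $\mathbf j\in\mathcal J$ vanish. Every other squared integral is at most $25^{|\mathbf j|}$, and $\sum_{\mathbf j}(25/4)^{|\mathbf j|}/\mathbf j!\le e^{25}$. ∎

The next lemma matches all moments of total degree at most three. It also matches all moments of degree at most one in the first sample, which is needed when $M_y\gg M_x$.

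**Lemma 5.** *Let $\mathcal J=\{\mathbf j\in\mathbb N_0^4:\ j_1+j_2\le1\text{ or }|\mathbf j|\le3\}$. There are finitely supported laws $\pi_0,\pi_1$ for $(a,b,p,q)$ on $[1,2]^2\times[1/4,3/4]^2$ such that*
$$\pi_0(p=q)=1,\qquad\pi_1(p\ne q)>0,\qquad\int\vartheta^{\mathbf j}d\pi_0=\int\vartheta^{\mathbf j}d\pi_1\quad(\mathbf j\in\mathcal J).$$

*Proof.* Let $\mathcal Q$ be a set of four points in $(1/4,3/4)$. Put
$$\Theta=[1,2]\times\{1,2\}\times[1/4,3/4]\times\mathcal Q,\qquad\Theta_0=\Theta\cap\{p=q\}.$$
Let $\mathcal F$ be the span of the functions $\vartheta^{\mathbf j}$, $\mathbf j\in\mathcal J$, on $\Theta$. Every $f\in\mathcal F$ has the form
$$f=f_0(b,q)+a\{f_1(b,q)+pf_2(b,q)\}+a^2\{F_0(p)+bF_1(p)+bqF_2(p)\}+a^3F_3(p),$$
where $F_0,F_1,F_2$ are polynomials of degree at most two and $F_3$ has degree at most three. As $(b,q)$ takes only eight values, $\mathcal F$ is finite dimensional.

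We claim that if $f\ge0$ on $\Theta$ and $f=0$ on $\Theta_0$, then $f=0$ on $\Theta$. Such an $f$ has a double zero in $p$ at the interior point $p=q$. This holds for every $a\in[1,2]$, so the coefficient of each power of $a$ has a double zero there too.

It follows that $f_0=f_1=f_2=0$. Also $F_3=0$, since it has four double zeros. Comparing $b=1$ with $b=2$ shows that $F_0$ and $F_1+qF_2$ each have a double zero at $p=q$. Hence $F_0=0$, and
$$F_1(p)+qF_2(p)=\varkappa(q)(p-q)^2\qquad(q\in\mathcal Q)$$
for some function $\varkappa$. The coefficient of $p^2$ shows that $\varkappa$ is affine in $q$. The constant coefficient shows that the polynomial $q^2\varkappa(q)$, of degree at most three, agrees with an affine function at four points. So $\varkappa=0$, which proves the claim.

Let $\Phi$ be the vector-valued map formed from a basis of $\mathcal F$. Let $\mathcal C$ and $\mathcal C_0$ be the convex hulls of $\Phi(\Theta)$ and $\Phi(\Theta_0)$. A nonempty convex subset of $\mathcal C$ that misses the relative interior of $\mathcal C$ lies in a supporting hyperplane that does not contain $\mathcal C$ (Rockafellar 1970, Theorem 11.6). Since $\mathcal F$ contains the constants, the claim rules out such a hyperplane through $\mathcal C_0$.

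Therefore some $u\in\mathcal C_0$ lies in the relative interior of $\mathcal C$. Fix $\theta^*\in\Theta\setminus\Theta_0$. Then $u=\epsilon\Phi(\theta^*)+(1-\epsilon)u'$ for some $\epsilon\in(0,1)$ and $u'\in\mathcal C$. The two representations of $u$ as a finite convex combination define $\pi_0$ and $\pi_1$. ∎

### 4.5 The lower bounds in Theorems 2 and 3

It suffices to obtain each of the four terms of $\rho$ separately. Steps 1–3 use uniform designs and hence also prove the lower bound of Theorem 3. Steps 3 and 4 are needed only for $\beta<1/2$, because otherwise their terms are dominated by that of Step 2. Below, $A\ge A_0$ is a sufficiently large constant.

*Step 1: the term $n_*^{-1}$.* Let all curves be constant in time. Their value is distributed as $B_p$ in a sample with $n_*$ subjects and as $B_{1/2}$ in the other sample. Compare $p=1/2$ with $p=1/2+c_0n_*^{-1/2}$. The $\chi^2$ divergence is at most $e^{4c_0^2}-1$, and the alternative has $\mathrm{MED}=2c_0^2/n_*$. Take $c_0$ small.

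*Step 2: the term $M_x^{-4\beta/(4\beta+1)}$.* Let $\psi$ be a smooth function with compact support in $(0,1)$ and $\int\psi^2=1$. For independent random signs $\xi_k$, put
$$f_\xi(t)=c_0J^{-\beta}\sum_{k=1}^J\xi_k\psi(Jt-k+1),\qquad J=\lceil M_x^{2/(4\beta+1)}\rceil.$$
Let all observed pairs be independent, with $Y(t)=^dB_{1/2}$. Let $X(t)=^dB_{1/2}$ under the null and $X(t)=^dB_{1/2+f_\xi(t)}$ under the alternative.

Under the alternative, $\phi_t^x=1+\{1/2+f_\xi(t)\}(e^{\imath\omega}-1)$. The $C^\beta$ norm of $f_\xi$ is at most $Cc_0$, and $\int|e^{\imath\omega}-1|^2d\nu=2$. So Assumption 3 holds for small $c_0$. We have $\mathrm{MED}=2c_0^2J^{-2\beta}$ and, for an independent copy $\xi'$ of $\xi$,
$$1+\chi^2=E\Big(1+4\int f_\xi f_{\xi'}\Big)^{M_x}\le\exp\big(8c_0^4M_x^2J^{-4\beta-1}\big)\le e^{8c_0^4}.$$
Again take $c_0$ small.

*Step 3: the term $M_x^{-2\beta}$.* Use the cell model with $a=b=1$, $q=1/2$ and $J=\lceil AM_x^2\rceil$. Under the null $p=1/2$. Under the alternative $p$ is uniform on $\{1/4,3/4\}$. The second sample is uninformative, and the first moments of $(\vartheta_1,\vartheta_2)$ agree. Lemma 4 with $d=2$ bounds $J$ times the divergence of one cell by $e^{30}J\lambda_x^2\le e^{30}A_0^2/A$. By (9), the alternative has $\mathrm{MED}=J^{-\beta}/32$.

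*Step 4: the term $(M_xM_y)^{-2\beta/3}$.* If $M_y>M_x^2$, this term is smaller than that of Step 3. Otherwise, use the cell model with the priors of Lemma 5 and
$$J=\lceil A(M_xM_y)^{2/3}\rceil\ge AM_y.$$
Then $\lambda_x\le\lambda_y\le1$. Every $\mathbf j\notin\mathcal J$ has $j_1+j_2\ge2$ and $|\mathbf j|\ge4$, so $\lambda^{\mathbf j}\le\lambda_x^2\lambda_y^2$. By Lemma 4, $J$ times the divergence of one cell is at most
$$e^{30}J\lambda_x^2\lambda_y^2\le e^{30}A_0^4/A^3.$$
The first prior is supported on $H_0$. Under the second, (9) and Chebyshev's inequality give $\mathrm{MED}\ge cJ^{-\beta}$ with probability at least $1-\eta$, for $A$ large. ∎

### 4.6 The lower bound in Theorem 1

Repeat Step 1 with the curves in the other sample equal to zero. Then $\mathrm{MED}=2p^2$, and the two hypotheses differ by at least $cn_*^{-1/2}$.

For the second term, use the cell model with $b=1$, $q=0$ and $p=1/(2a)$. The second sample is uninformative, and
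$$(\vartheta_1,\vartheta_2)=(1/2,\ a-1/2),\qquad\mathrm{MED}=\frac{J^{-\beta}}8\cdot\frac1J\sum_ka_k^{-2}.$$
Let $\kappa=\lceil\sqrt{\log M_x}\rceil$. For $0\le i\le\kappa+1$, place mass $2^{-\kappa}\binom{\kappa+1}i$ at $a=1+i/(\kappa+1)$. The even $i$ form $\pi_0$ and the odd $i$ form $\pi_1$.

The difference $\pi_1-\pi_0$ is a multiple of a finite difference of order $\kappa+1$, so the moments agree up to degree $\kappa$. By the mean value theorem for finite differences, there is $a^*\in[1,2]$ such that
$$\delta:=\Big|\int a^{-2}\,d(\pi_1-\pi_0)\Big|=\frac{(\kappa+2)!}{2^\kappa(\kappa+1)^{\kappa+1}(a^*)^{\kappa+3}}\ge e^{-C\kappa}.$$

Take $J=\lceil A(A_0M_x)^{1+1/\kappa}\rceil$. Lemma 4 bounds $J$ times the divergence of one cell by $e^{30}J\lambda_x^{\kappa+1}\le e^{30}/A$. Also $J\delta^2\ge AM_xe^{-2C\kappa}\ge cA$. For large $A$, Chebyshev's inequality places $J^{-1}\sum_ka_k^{-2}$ within $\delta/4$ of its mean, with probability at least $1-\eta$ under each prior.

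The values of MED are then separated by $J^{-\beta}\delta/16$. Since $J\le CM_xe^\kappa$, this is at least $cM_x^{-\beta}e^{-C\sqrt{\log M_x}}$. ∎

**Remark 4.** All the lower bounds also hold when the responses must be noise-free values of random functions. In the cell model, take $X(t)=\Lambda(t)B_{p_k}$ with one independent Bernoulli variable per cell and subject, and do the same for $Y$. These paths are $\beta$-Hölder. Their data can be generated from independent pairs by copying a subject's first Bernoulli outcome in each cell to its other visits to that cell, so they are no more informative.

In Step 2, take $X(t)=\mathbb I\{U_{\lceil Rt\rceil}\le1/2+f_\xi(t)\}$ with independent uniform variables $U_j$, and define $Y$ and the null process with $f_\xi$ replaced by zero. As $R\to\infty$, the law of the data converges in total variation to that of independent pairs.

### 4.7 Proofs of Corollaries 1 and 2

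For Corollary 1, put $M_x\asymp M_y\asymp nN$ in Theorem 2. Both $M_x^{-2\beta}$ and the logarithmic term are dominated by $(nN)^{-4\beta/3}$. The two remaining terms of $r$ cross at $\beta=1/2$.

The upper bounds in Corollary 2 follow from part 3 of Lemma 1 and Theorems 1 and 2 with $\beta=1$. For the lower bounds, the $G_I$ are constant in both versions of Step 1. In Step 2 with $\beta=1$,
$$G_1=G_3=1/2,\qquad G_2(s,t)=1/2-2f_\xi(s)f_\xi(t).$$
Since $\|f_\xi^{(j)}\|_\infty\le Cc_0J^{j-1}$ for $j\le2$, all second-order partial derivatives are at most $Cc_0^2\le L$. These constructions therefore lie in the stated class. ∎
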